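\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\title{Online TRP on a Line: Better Bounds without Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online traveling repairperson problem, a unit-speed server visits requests that appear over time and pays the sum of their completion times. For a line with predicted request locations, Guragain and Sharma state a deterministic competitive ratio of $\min\{3.732+4\delta,4\}$, where the prediction error $\delta$ must be known. We give a deterministic $10/3$-competitive algorithm on a line that uses no predictions. Its guarantee therefore holds for every $\delta$, known or not. On a half-line we lower the ratio from $2+\sqrt3\approx3.732$ to $(3+\sqrt5)/2\approx2.618$, which disproves the lower bound of $3$ claimed for that space. We also show that, without predictions, no deterministic algorithm on a line is $2.48$-competitive. This improves the bound $1+\sqrt2\approx2.414$ of Feuerstein and Stougie from 2001.
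\end{abstract}

\section{Introduction}

In the \emph{online traveling repairperson problem} (TRP), a server starts at the origin of a metric space and learns of each request when it is released. It must visit all requests while keeping the sum of their completion times small. We consider a line and a half-line.

In the \emph{original} model nothing is known about future requests. Guragain and Sharma \cite{GS} study a \emph{prediction} model, in which the server receives a predicted location for every request in advance. The error $\delta\in[0,1]$ is the largest distance between a predicted and an actual location, divided by the length of the line. Their ratio is $2+\sqrt3$ for $\delta=0$ and $\min\{2+\sqrt3+4\delta,4\}$ for known $\delta>0$. They ask whether the knowledge of $\delta$ can be removed and whether a stronger lower bound holds. We obtain a ratio smaller than their perfect-prediction ratio with no predictions at all.

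\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
{\bf Bound} & {\bf Paper} & {\bf Competitive Ratio} & {\bf Model}\\
\midrule
Line, upper & \cite{BKL} & $4$ & Original\\
 & \cite{MS} & $3.877$ & Original\\
 & \cite{GS} & $\min\{3.732+4\delta,4\}$ & Prediction, known $\delta$\\
 & {\bf This paper} & $10/3\approx3.333$ & Original, or any unknown $\delta$\\
\midrule
Half-line, upper & \cite{GS} & $2+\sqrt3\approx3.732$ & Original\\
 & {\bf This paper} & $(3+\sqrt5)/2\approx2.618$ & Original, or any unknown $\delta$\\
\midrule
Line, lower & \cite{FS} & $1+\sqrt2\approx2.414$ & Original\\
 & {\bf This paper} & $2.48$ & Original\\
\bottomrule
\end{tabular}
\caption{Deterministic bounds for online TRP.}
\label{table:results}
\end{table}

\medskip\noindent{\bf Our Results.}
We prove three bounds, compared with earlier ones in Table~\ref{table:results}.
\begin{itemize}
\item In the original model, no deterministic algorithm on a line is $2.48$-competitive. ({\bf Section~\ref{section:lower}})
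\item There is a deterministic $(3+\sqrt5)/2$-competitive algorithm on a half-line. ({\bf Section~\ref{section:half}})
\item There is a deterministic $10/3$-competitive algorithm on a line. ({\bf Section~\ref{section:line}})
\end{itemize}
Both upper bounds allow weighted requests. They rest on a conflict that the offline server also faces: if it serves a request behind the online server early, then it reaches distant requests ahead of the online server late. We design a turning rule that exploits this conflict against all offline trajectories at once.

\medskip\noindent{\bf Related Work.}
Feuerstein and Stougie \cite{FS} proved the lower bound $1+\sqrt2$. A lower bound of $3$ is claimed in \cite{GS}, with a construction on a half-line. That argument seeks one request whose individual ratio exceeds $3$, which does not bound the ratio of the two sums. Theorem~\ref{theorem:half} shows that no construction on a half-line can give $3$.

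The ratio $9$ of \cite{FS} on a line was reduced to $5.83$ by Krumke et al.\ \cite{KPPS}, to $5.429$ by Bienkowski and Liu \cite{BL}, to $5.14$ by Hwang and Jaillet \cite{HJ}, to $4$ by Bienkowski, Kraska and Liu \cite{BKL}, and recently to $3.877$ by Maharjan and Sharma \cite{MS}. All of these improvements except \cite{BL} hold in general metrics.

Our line algorithm borrows two ideas. From \cite{BKL} it takes the choice of a route by a capped objective. From \cite{MS} it takes the idea of cutting that route after comparing the weight of its tail with the weight left waiting. Our lower bound starts from the adversary move of \cite{FS}. Moving below full speed, as our half-line algorithm does, has been used for several servers on a line \cite{BS} and for online TSP on a half-line \cite{BDT}.

\section{Model, Definitions, and Notations}

\noindent{\bf Model.}
The server starts at the origin $o=0$ at time $0$ and has speed at most $1$. There are finitely many requests. Request $i$ has a location $x_i$, a release time $t_i$ and a weight $w_i>0$. Its completion time $C_i$ is the first time at or after $t_i$ at which the server is at $x_i$. A released but unserved request is \emph{pending}. The setting of \cite{GS} has unit weights and integer release times. We write $z^+=\max\{z,0\}$.

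\medskip\noindent{\bf Competitive Ratio.}
The online cost is $ON=\sum_iw_iC_i$. Fix an optimal offline trajectory, and let $s_i$ be its completion times, so that $OPT=\sum_iw_is_i$. An algorithm is \emph{$c$-competitive} if $ON\le c\cdot OPT$ on every input.

Always $s_i\ge\max\{t_i,|x_i|\}$. Our algorithms ignore request $i$ until that time, so in Sections~\ref{section:half} and~\ref{section:line} we assume $t_i\ge|x_i|$. We also assume $t_i>0$, since a request at $o$ at time $0$ costs nothing.

\medskip\noindent{\bf Line and Half-Line.}
The line is $\mathbb R$ and the half-line is $[0,\infty)$. The upper bounds carry over to segments: project the server's position onto the segment.

For a request $j$, let $b_j\ge0$ be the rightmost point reached by the offline server up to time $s_j$, and let $\lambda_j=s_j-x_j$. That server reaches $b_j$ by time $s_j$ and points beyond $b_j$ only afterwards. This gives the conflict that we use.

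\begin{observation}\label{obs:conflict}
We have $s_j\ge2b_j-x_j$, and $s_i\ge x_i+\lambda_j$ for every request $i$ with $x_i>b_j$.
\end{observation}

\section{$2.48$-Competitive Lower Bound}
\label{section:lower}

A competitive server must move away from $o$ slowly. We release a stream of requests moving to the right, and then one light request at $o$. Returning for it delays the stream too much, while ignoring it eventually costs more than the whole stream.

\begin{theorem}[{\bf lower bound}]\label{theorem:lower}
In the original model, no deterministic algorithm for online TRP on a line is $2.48$-competitive. This holds for unit weights, and even if an additive constant is allowed.
\end{theorem}

\begin{proof}
Let $c=62/25=2.48$, and suppose that $ON\le c\cdot OPT+A$ on every input.

First, on every input and at every time $t$, the server's distance $d$ from $o$ is at most $(c-2)t$. Otherwise, cut the input at time $t$ and release $K$ requests at distance $t$ on the opposite side. Then $ON\ge K(2t+d)$ and $OPT\le Kt+O(1)$, a contradiction for large $K$. Hence the server is never at a point $x>0$ before time $\frac{25}{12}x$.

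Define $f(z)=1+z$ for $\frac{12}{37}<z<\frac{12}{13}$, and $f(z)=\frac{25}{12}z$ for all other $z\in[0,1]$. For $0\le\beta<1$ put
\[
\Delta(\beta)=\int_0^1\bigl(f(z)-cz\bigr)z^{-1-\beta}\,dz .
\]
Then $\Delta(0)=\ln\frac{37}{13}-\frac{24}{37}-\frac{119}{300}>0.0006$. The function $(f(z)-cz)/z$ is bounded and piecewise continuous. So we can fix $\beta\in(0,1)$ with $\Delta:=\Delta(\beta)>0$. By convergence of Riemann sums, we can also fix $t_0\ge1$ such that
\begin{equation}\label{eq:riemann}
\sum_{1\le n\le T}n^{-1-\beta}\bigl(Tf(n/T)-cn\bigr)\ge\tfrac{\Delta}{2}T^{1-\beta}\qquad\text{for all }T\ge t_0 .
\end{equation}
Let $Q=t_0(1+\sum_{n\ge1}n^{-1-\beta})$. Choose $w\in(0,1)$ with $c(2w)^{1-\beta}Q^\beta\le\Delta/4$, and then a large integer $L>t_0$.

We describe the input with weights first. At time $t_0$, release weight $w$ at $o$, and let $T\ge t_0$ be the time at which it is served. At each integer time $1\le n\le\min\{T,L\}$, release weight $n^{-1-\beta}$ at the point $n$.

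{\bf Case 1: $T\le L$.}
The server cannot visit a point $n>\frac{12}{37}T$ before time $T$, because it would be back at $o$ no earlier than $\frac{25}{12}n+n>T$. Such a point is served no earlier than $T+n$. Therefore every request $n$ of the stream completes no earlier than $Tf(n/T)$.

The offline server can follow the stream and then return to $o$. It can also wait at $o$ until $t_0$ and then move right. Thus
\[
OPT-\sum_{n\le T}n^{-\beta}\le\min\{2wT,Q\}\le(2wT)^{1-\beta}Q^\beta .
\]
With \eqref{eq:riemann}, this gives $ON-c\cdot OPT\ge\frac\Delta4T^{1-\beta}\ge\frac\Delta4$.

{\bf Case 2: $T>L$.}
Here $ON\ge wL$ and $OPT\le L^{1-\beta}/(1-\beta)+Q$. For large $L$, again $ON-c\cdot OPT\ge\Delta/4$.

Now replace each weight $v$ by $\lceil Kv\rceil$ unit requests. The estimates above involve at most $L+1$ locations and completion-time bounds of size $O(L)$. So they yield $ON-c\cdot OPT\ge K\Delta/4-O(L^2)$, which exceeds $A$ for large $K$.
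\end{proof}

\section{$\frac{3+\sqrt5}{2}$-Competitive Deterministic Algorithm on a Half-Line}
\label{section:half}

Both of our algorithms work in rounds that begin and end at $o$. We first describe the rule by which they decide when to turn back.

\subsection{The Sweep Rule}

The server moves right and has reached a first \emph{checkpoint} $X_0$. A nondecreasing function $\omega$ specifies how far ahead it looks. A pending request strictly to the left of the server is \emph{waiting}. Each waiting request $j$ is assigned a measure $m_j$ with a bounded density on $(X_0,\infty)$. We require:
\begin{quote}
$(*)$ If $j$ is released after the first checkpoint, with the server at $Y$, then $m_j$ has no mass in $(X_0,\omega(Y)]$.
\end{quote}
At a checkpoint $X$, let $N(I)$ be the pending weight in an interval $I$, and let $M=\sum_jw_jm_j$, summed over the waiting requests. If $N((X,Z])\le M((X,Z])$ for all $Z\in(X,\omega(X)]$, the server turns back. Otherwise its next checkpoint is a request location $Z\in(X,\omega(X)]$ that maximizes $N((X,Z])-M((X,Z])$. Each step serves a request, so the sweep ends.

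The next lemma lets us analyze each waiting request separately, as if the requests on the right were distributed according to its own measure.

\begin{lemma}\label{lemma:sweep}
Suppose the server turns at $X$. Let $J$ be the set of waiting requests at that moment. Let $S$ be the set of requests served during the sweep in $(X_0,X]$, and let $P$ be the set of pending requests to the right of $X$. For $j\in J$, let $G_j\ge0$ be nondecreasing and let $\Lambda_j\ge0$ be nonincreasing. Suppose that numbers $\sigma_i$ satisfy:
\begin{itemize}
\item for $i\in S$, we have $\sigma_i\ge0$ and $\sigma_i\ge G_j(x_i)$ for all $j\in J$;
\item for $i\in P$, we have $\sigma_i\ge-\Lambda_j(x_i)$ for all $j\in J$, and $\sigma_i\ge0$ if $x_i>\omega(X)$.
\end{itemize}
Then
\[
\sum_{i\in S\cup P}w_i\sigma_i\ge\sum_{j\in J}w_j\Bigl(\int_{X_0}^XG_j\,dm_j-\int_X^\infty\Lambda_j\,dm_j\Bigr).
\]
\end{lemma}

\begin{proof}
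By $(*)$, the measure $M$ never changes on an interval that has already been inspected. We may therefore use the final $M$ throughout.

If the server moves from checkpoint $Y$ to checkpoint $Z$, the choice of $Z$ gives $N((z,Z])\ge M((z,Z])$ for all $z\in[Y,Z)$. Adding over the steps, $S$ has weight at least $M((z,X])$ in $(z,X]$ for every $z\in[X_0,X)$. By the turning condition, $P$ has weight at most $M((X,z])$ in $(X,z]$ for every $z\le\omega(X)$. This settles the case $J=\emptyset$.

Otherwise put $G=\max_jG_j$ and $\Lambda=\min_j\Lambda_j$. Both are nonnegative and monotone. Integrating the two weight inequalities over their level sets gives $\sum_Sw_i\sigma_i\ge\int_{X_0}^XG\,dM$ and $\sum_Pw_i\sigma_i\ge-\int_X^\infty\Lambda\,dM$. Now expand $M$ and use $G\ge G_j$ and $\Lambda\le\Lambda_j$.
\end{proof}

\subsection{Half-Line Algorithm}

Let $\varphi=(1+\sqrt5)/2$ and $c=\varphi^2=\varphi+1$. In a round starting at time $U$, the server reaches the point $X$ at time $t(X)$. If it turns there, it is back at $o$ at time $R(X)$. These times are
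\[
t(X)=\max\{U+X,\varphi X\},\qquad R(X)=t(X)+X=\max\{U+2X,cX\}.
\]
Note that $R(X)\le\varphi\,t(X)$.

\begin{algorithm}[ht]
\caption{Algorithm on a half-line}\label{algorithm:half}
\begin{algorithmic}[1]
\STATE Wait at $o$ until the first release. Then repeat the following round, with start time $U$.
\STATE Move right on the schedule $t(\cdot)$. Apply the sweep rule with $X_0=U/2$ and $\omega=R/\varphi$. A waiting request $j$ gets density $3.6/x$ on $(X_j,\infty)$, where $R(X_j)=ct_j$.
\STATE After turning, return to $o$ at unit speed.
\end{algorithmic}
\end{algorithm}

Consider a waiting request $j$, released when the server is at $Y>x_j$, so that $t_j=t(Y)$. We have $\omega(Y)\le t_j$ and
\[
U+2\omega(Y)\le t_j-Y+2(t_j+Y)/\varphi\le4t_j/\varphi\le ct_j .
\]
Hence $R(\omega(Y))\le ct_j$, that is, $X_j\ge\omega(Y)$. This proves $(*)$. Also $X_j\ge\varphi U/2>X_0$, because $R(\varphi U/2)=cU$. Together with $\omega(Y)\ge\varphi Y$ and $t_j\ge U+Y$, these facts give
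\begin{equation}\label{eq:halffacts}
X_j\ge\varphi x_j,\qquad\lambda_j\ge U,\qquad R(X)\le2\varphi X\quad\text{for }X\ge X_j .
\end{equation}

\begin{theorem}\label{theorem:half}
Algorithm~\ref{algorithm:half} is $(3+\sqrt5)/2$-competitive for online TRP on a half-line.
\end{theorem}

\begin{proof}
At the start $U$ of a round, give a served request the value $C_i$ and any other request the value $\max\{U+x_i,cs_i\}$. At the first round the weighted sum of the values is at most $c\cdot OPT$. We show that no round increases it. Start times at least double, so every request is then eventually served, and $ON\le c\cdot OPT$.

Consider a round that turns at $X$. Let the \emph{slack} $\sigma_i$ be the decrease in the value of $i$. A request released after the turn has $R(X)+x_i\le\varphi t_i+x_i\le cs_i$, so its slack is nonnegative. A request served on the way out has slack at least $(cs_i-t(x_i))^+$. A request left pending on the right has slack at least $-(R(X)+x_i-cs_i)^+$. A waiting request $j$ is served at time $R(X)-x_j$.

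By Observation~\ref{obs:conflict}, Lemma~\ref{lemma:sweep} applies with
\[
G_j(x)=\bigl(cx+c\lambda_j\mathbf 1_{x>b_j}-t(x)\bigr)^+,\qquad
\Lambda_j(x)=\bigl(R(X)-\varphi x-c\lambda_j\mathbf 1_{x>b_j}\bigr)^+ .
\]
So it suffices to prove, for each waiting $j$ and every $X\ge X_0$, that
\[
F(X):=cs_j+x_j-R(X)+\int_{X_0}^XG_j\,dm_j-\int_X^\infty\Lambda_j\,dm_j\ge0 .
\]
For $X\le X_j$ we have $F(X)\ge F(X_j)$. Three cases cover $X\ge X_j$.

{\bf Case 1: $X_j\le X\le b_j$.}
By Observation~\ref{obs:conflict} and \eqref{eq:halffacts},
\[
cs_j+x_j-R(X)\ge2cb_j-\varphi x_j-2\varphi X\ge2c(b_j-X)+X .
\]
For $x>X$ we have $\Lambda_j(x)\le\varphi X$, and $\Lambda_j$ vanishes beyond $2X$. It also vanishes beyond $b_j$, since $c\lambda_j\ge2c(X-x_j)\ge2X$. So the last integral is at most $3.6\varphi\min\{b_j-X,X\}$. As $3.6\varphi<2c+1$, we get $F(X)\ge0$.

{\bf Case 2: $b_j<X=X_j$.}
Here $cs_j\ge ct_j=R(X)$. For $x>X_j$ we have $R(X)-\varphi x-c\lambda_j\le cx_j-\varphi x\le0$. Thus $\Lambda_j$ vanishes there, and $F(X)\ge0$.

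{\bf Case 3: $X>\max\{b_j,X_j\}$.}
By Cases 1 and 2, it is enough to show that $F$ is nondecreasing in this range. We have $R'\le c$ and $G_j(X)+\Lambda_j(X)\ge2X$. Moreover $\Lambda_j$ vanishes beyond $\varphi X$, since $R(X)\le U+cX$ and $\lambda_j\ge U$. So, apart from finitely many points,
\[
F'(X)\ge-c+\frac{3.6}{X}\cdot2X-3.6\,c\ln\varphi>0.04 .\qedhere
\]
\end{proof}

\section{$10/3$-Competitive Algorithm on a Line}
\label{section:line}

\noindent{\bf Highlevel Overview.}
On a line, returning to $o$ does not serve the requests on the other side. We therefore guide each round by a walk that minimizes a capped objective. If the last leg of this walk is short, an averaging argument finds a good point on it at which to turn. If the last leg is long, the server either turns at its midpoint or continues with the sweep rule.

\subsection{Line Algorithm}

Throughout this section,
\[
c=\tfrac{10}{3},\qquad k=c-1=\tfrac73,\qquad h=\tfrac{11}{10},\qquad\varepsilon=k(h-1)=\tfrac7{30}.
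\]
Let $g(z)=\max\{1+z,cz-\varepsilon\}$, so that $g(h)=ch-\varepsilon=k+h$.

The first round starts at the first release, and each later round starts when the previous one ends. To describe a round, we rescale time and distance so that it starts at time $1$. The requests pending at that time are \emph{old}; they satisfy $|x_i|\le1$. Requests released later are \emph{new}.

For a unit-speed walk $\pi$ of length $h$ from $o$, let $\pi_i$ be the first time it reaches $x_i$, with $\pi_i=h$ if it never does. The \emph{guide} is a walk minimizing $\sum_{i\text{ old}}w_ig(\pi_i)$. One can be found by trying all orders of the old requests. We may assume that it moves straight outward after its last departure from $o$, since this increases no $\pi_i$. Let $u<h$ be the time of that departure, and reflect the line so that this last leg goes right. Put
\[
p=\frac{h-u}{2},\qquad U=1+u,\qquad R(X)=U+2X,\qquad t_0=U+p=1.55+\frac u2 .
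\]
The last leg has length $2p$. The server starts it at time $U$ and reaches $p$ at time $t_0$. Turning at $X$ brings it to $o$ at time $R(X)$, and $R(p)=2.1$.

The \emph{head} consists of the old requests that the guide visits by its time $u+p$. The \emph{tail} consists of the other old requests that it visits. Tail requests lie in $(p,2p]$, and we write $z_i=2p-x_i$ for them. The remaining old requests and all new requests are \emph{ordinary}.

\begin{algorithm}[ht]
\caption{One round on a line, rescaled to start at time $1$}\label{algorithm:line}
\begin{algorithmic}[1]
\STATE Follow the guide until time $t_0$. All movement is at unit speed.
\IF{$u\ge0.39$}
\STATE Let $B$ be the weight of the pending ordinary requests. Turn at a point $X\in[p,2p]$ maximizing
\[
f(X)=B\bigl(k-R(X)\bigr)+\sum_{i\text{ tail},\,x_i\le X}w_i(k-1-kz_i)+\sum_{i\text{ tail},\,x_i>X}w_i\bigl(k-R(X)-cz_i\bigr).
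\]
\ELSE
\STATE Call the requests now waiting \emph{early}. Let $B$ be their weight and let $\mu=7/(48-50u)$.
\IF{the tail has weight at most $\mu B$}
\STATE Turn at $p$.
\ELSE
\STATE Move to $X_0=\min\{2p,1\}$ and apply the sweep rule with $\omega=R/k$. A waiting request $j$ gets density $2$ on $(X_j,\infty)$. If $j$ is early, $X_j=X_0$. Otherwise $j$ is \emph{late}, and $X_j=\max\{1,\omega(Y)\}$, where $Y$ is the server's position at time $t_j$.
\ENDIF
\ENDIF
\STATE Return to $o$.
\end{algorithmic}
\end{algorithm}

The maximum of $f$ is attained at $p$ or at a tail location. Condition $(*)$ holds by the definition of $X_j$.

\subsection{Values and Slack}

At the start $T$ of a round, define a \emph{reference walk}. It starts at $o$ and repeatedly heads, at unit speed, for the pending request with the smallest $s_i$ whose location it has not yet visited. Let $\ell_i$ be its length when it first reaches the pending request $i$. The triangle inequality gives $\ell_i\le s_i$. The \emph{value} of request $i$ is
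\[
C_i\ \text{ if served},\qquad\max\{T+\ell_i,\ cs_i-\varepsilon T\}\ \text{ if pending},\qquad cs_i\ \text{ if unreleased}.
\]
At the first round the weighted sum of the values is at most $c\cdot OPT$. We will show that no round increases it.

Fix a round, rescaled so that $T=1$. Define the \emph{allowance} of a request by $a_i=g(\pi_i)+c(s_i-h)^+$ if it is old, and by $a_i=cs_i$ if it is new. The value of an old request is at least $g(\min\{\ell_i,h\})+c(s_i-h)^+$. The reference walk, cut or extended to length $h$, is a candidate for the guide. So the weighted sum of the allowances is at most the weighted sum of the corresponding values.

Let the \emph{slack} $\sigma_i$ be $a_i$ minus the value of $i$ at the end of the round. It suffices to show that $\sum_iw_i\sigma_i\ge0$.

Suppose the server turns at $X\ge p$, and write $R=R(X)\ge2.1$. Let $\ell'_i\le s_i$ be the reference length in the next round, with $\ell'_i=0$ if $i$ has been served. For an ordinary request, put $e_i=s_i$ if it is new and $e_i=\max\{s_i,h\}-0.1$ if it is old. Then
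\begin{equation}\label{eq:allowance}
a_i\ge s_i+ke_i,\qquad a_i\ge cs_i-\varepsilon,\qquad e_i\ge\max\{1,|x_i|,s_i-0.1\}.
\end{equation}
An ordinary request released by time $R$ therefore satisfies
\begin{equation}\label{eq:ordinary}
\sigma_i\ge\min\{a_i-R-\ell'_i,\ \varepsilon(R-1)\}\ge\min\{ke_i-R,\ \varepsilon(R-1)\}\ge k-R .
\end{equation}
For a new request, $\varepsilon(R-1)$ can be replaced by $\varepsilon R$.

A tail request has $\pi_i=h-z_i$. Its allowance is at most $cz_i$ below that of an ordinary old request with the same $s_i$. Hence
\begin{equation}\label{eq:tail}
\sigma_i\ge
\begin{cases}
k-1-kz_i+c(s_i-h)^+&\text{if it is served},\\
k-R-cz_i&\text{otherwise}.
\end{cases}
\end{equation}

Three kinds of request have nonnegative slack and may be dropped from the sum:
\begin{itemize}
\item head requests, since $g(z)\ge1+z$;
\item ordinary requests served before the turn, since $a_i\ge|x_i|+k\ge|x_i|+U$;
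\item requests released after the turn, since $ke_i\ge2t_i\ge R$.
\end{itemize}

\begin{lemma}\label{lemma:short}
A round that does not use the sweep rule has $\sum_iw_i\sigma_i\ge0$.
\end{lemma}

\begin{proof}
Suppose $u<0.39$ and the server turns at $p$. Every ordinary request has nonnegative slack, and every early request has slack at least $k-2.1=\frac7{30}$. A tail request loses at most $cp-\frac7{30}=\frac7{30\mu}$. The tail has weight at most $\mu B$, so the sum is nonnegative.

Now suppose $u\ge0.39$, so that $p\le0.355$. Then $R\le2.81<kt_0$, and requests released after $t_0$ have nonnegative slack. By \eqref{eq:ordinary} and \eqref{eq:tail}, the total slack is at least $f(X)$. We show that $f$ has a nonnegative average.

Let $V$ be uniform on $[0,(h+2p)/c]$, an interval that contains $[0,p]$. Put $Z=\min\{V,p\}$ and $X=2p-Z$. Then
\[
\mathbb E\,R(X)=2.1+\frac{cp^2}{h+2p}\le2.1+\frac{c\,(0.355)^2}{1.81}<k .
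\]
Subtract $k-R(X)$ from the coefficient of a tail request in $f$. What remains is $h+2p-2Z-kz_i$ if $Z\le z_i$, and $-cz_i$ otherwise. With $q=\Pr[Z\le z_i]=cz_i/(h+2p)$, its expectation is
\[
q(h+2p-cz_i)-(1-q)cz_i=0 .
\]
Every coefficient in $f$ thus has expectation $k-\mathbb E\,R(X)>0$. Hence $\max f\ge0$.
\end{proof}

\subsection{Rounds with a Sweep}

From now on $u<0.39$. For $0\le d\le\frac12$, let $\eta_d(x)=1$ for $x\le1$ and $\eta_d(x)=x+d$ for $x>1$. Define
\[
H_d(X)=2\int_{X_0}^X\bigl(k\eta_d(x)-U\bigr)\,dx-2\int_X^\infty\bigl(R(X)-k\eta_d(x)\bigr)^+dx .
\]
This will be the amount that Lemma~\ref{lemma:sweep} credits to an early request.

\begin{lemma}\label{lemma:estimates}
For all $X\ge X_0$:
\begin{itemize}
\item[(a)] $H_0(X)\ge-3/8$;
\item[(b)] $R(X)-H_{1/2}(X)\le\min\{3+u,\ 3.14\}$;
\item[(c)] $R(X)-H_d(X)\le k+h-d/2$ for $0\le d\le\frac12$.
\end{itemize}
\end{lemma}

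\begin{proof}
If $u\le0.1$, then $X_0=1$ and $R(X_0)=3+u$. Otherwise $X_0=1.1-u>0.71$ and $R(X_0)=3.2-u>2.81$. Differentiation gives
\begin{equation}\label{eq:derivative}
H_0'(X)=\frac{32X-12U}{7}\ \text{ if }X<\omega(X),\qquad H_0'(X)=2(kX-U)\ge4X\ \text{ otherwise}.
\end{equation}
So $H_0$ is increasing, and $H_0'\ge2$ for $X\ge X^*:=(13+6u)/16$. Note that $X^*<1$.

(a) Let $D=R(X_0)-k$. If $u\le0.1$, then $-H_0(X_0)=\frac37D^2<0.26$. Otherwise $1-X_0=\frac{23}{30}-D$, and
\[
-H_0(X_0)=2D\bigl(\tfrac{23}{30}-D\bigr)+\tfrac37D^2\le\tfrac{3703}{9900}<\tfrac38 .
\]

(b) For $X<1$ we have $R(X)<\frac32k$, and $R-H_{1/2}$ has derivative $6-8X$. For $X>1$ we have $H_{1/2}'\ge H_0'\ge2$, so $R-H_{1/2}$ is nonincreasing. At $X_0$ it equals $3+u$ if $u\le0.1$. Otherwise it equals
\[
3.2-u+2\bigl(\tfrac{13}{15}-u\bigr)(u-0.1).
\]
This is at most $3+u$, and its maximum, at $u=7/30$, is below $3.136$. The function can increase after $X_0$ only if $X_0<3/4$, that is, if $u>0.35$. In that case its initial value is below $3.11$, and the increase is at most $4(0.04)^2<0.01$.

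(c) First let $d=0$. If $u\le0.1$, then $R-H_0$ is nonincreasing and starts below $3.36$. Otherwise it is a concave quadratic with vertex $X^*$ on $[X_0,1]$, and it is nonincreasing afterwards. It is therefore at most its value at $1$ plus $\frac{16}7(1-X^*)^2$, which is
\[
3+u-2\bigl(\tfrac43-u\bigr)(u-0.1)+\tfrac37\bigl(\tfrac23+u\bigr)^2+\tfrac1{112}(3-6u)^2 .
\]
This expression is convex in $u$, below $3.41$ at $u=0.1$, and below $3.33$ at $u=0.39$. Hence $R-H_0\le k+h=103/30$.

Finally, $H_d(X)$ is concave in $d$. With (b), we get $R-H_d\le(1-2d)(k+h)+2d\cdot3.14\le k+h-d/2$.
\end{proof}

\begin{lemma}\label{lemma:long}
A round that uses the sweep rule has $\sum_iw_i\sigma_i\ge0$.
\end{lemma}

\begin{proof}
We distribute the slack of the tail and of the requests beyond $X_0$ among the waiting requests. Then we check each waiting request separately.

\emph{Requests beyond $X_0$.}
The sets $S$ and $P$ of Lemma~\ref{lemma:sweep} consist of ordinary requests. By \eqref{eq:allowance} and \eqref{eq:ordinary}, their slack is at least $ke_i-U$ on $S$ and at least $-(R-ke_i)^+$ on $P$. Always $e_i\ge\eta_0(x_i)$. A request with $x_i>1$ is new and has $e_i=s_i$. So by Observation~\ref{obs:conflict}, $e_i\ge\eta_d(x_i)$ whenever some $j$ has $b_j\le1$ and $\lambda_j\ge d$.

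We apply Lemma~\ref{lemma:sweep} with $G_j=k\eta_d-U$ and $\Lambda_j=(R-k\eta_d)^+$, choosing $d$ separately for each $j$. The choice $d=0$ is always allowed. If $b_j\le1$, so is any $d\le\min\{\lambda_j,\frac12\}$. An early request then receives $H_d(X)$ per unit of weight.

\emph{The tail.}
The whole tail is served, and its weight exceeds $\mu B$. By \eqref{eq:tail} and Observation~\ref{obs:conflict}, for every early $j$, each tail request has slack at least
\[
\tau_j=\tfrac1{20}+\tfrac76u+c\,(p+\lambda_j-h)^+\,\mathbf 1_{b_j\le p}.
\]
So each early $j$ can receive $\mu\tau_j$ per unit of weight. Put $\gamma=\mu(\frac1{20}+\frac76u)\le\mu\tau_j$. Then $\gamma$ increases with $u$. Also $\gamma\ge u/4$, since this is equivalent to $50u^2-\frac{46}3u+\frac75\ge0$, whose discriminant is negative.

\emph{Early requests.}
We need $\sigma_j+\mu\tau_j+H_d(X)\ge0$ for an allowed $d$. If $\sigma_j\ge\varepsilon(R-1)$, this follows from Lemma~\ref{lemma:estimates}(a), since $\varepsilon(R-1)>0.42$. By \eqref{eq:ordinary}, it remains to prove
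\begin{equation}\label{eq:goal}
a_j-\ell'_j+\mu\tau_j\ge R-H_d(X).
\end{equation}
Below, (a), (b) and (c) refer to Lemma~\ref{lemma:estimates}.

{\bf Case 1: $x_j\ge0$.}
The request was released after time $U+x_j$ and is served on the return. So $\lambda_j\ge1$, $\ell'_j=0$ and $a_j=cs_j\ge c$. If $b_j\le1$, use (b). Otherwise $s_j\ge2-x_j\ge2-p\ge1.45$, and (c) with $d=0$ applies.

{\bf Case 2: $x_j<0$, and $b_j>X$ or $s_j>R$.}
Then $s_j\ge2X$, and \eqref{eq:allowance} gives
\[
a_j-\ell'_j-R\ge k(2X-0.1)-R\ge\tfrac83X_0-\tfrac{37}{30}-u .
\]
The right side exceeds $1$ for $u\le0.1$ and equals $1.7-\frac{11}3u$ otherwise. For $u\le0.36$ it is at least $0.38$. For $u>0.36$ it is at least $0.27$, and $\gamma>0.109$. In both ranges (a) gives \eqref{eq:goal}.

{\bf Case 3: $x_j=-y<0$, $b_j\le X$ and $s_j\le R$.}
A request $i$ with $x_i>0$ and $s_i\le s_j$ has $x_i\le X$ and $t_i\le s_j-x_i\le R-x_i$. It is served by the end of the round. The next reference walk therefore moves straight left until it reaches $x_j$, and $\ell'_j=y$. By \eqref{eq:allowance} and Observation~\ref{obs:conflict},
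\[
a_j-y\ge k+s_j-y\ge k+2b_j .
\]

{\bf Case 3.1: $b_j\ge0.55$.}
Then $a_j-y\ge k+h$, and (c) with $d=0$ applies.

{\bf Case 3.2: $p<b_j<0.55$.}
Then $\lambda_j\ge2b_j>\frac12$ and $a_j-y+\gamma\ge k+h-\frac34u>3.14$. Use (b).

{\bf Case 3.3: $b_j\le p$ and $\lambda_j<\frac12$.}
Since $\lambda_j=s_j+y$, the request is old and $y\le\lambda_j/2$. So $a_j-y\ge k+h-\lambda_j/2$. Use (c) with $d=\lambda_j$.

{\bf Case 3.4: $b_j\le p$ and $\lambda_j\ge\frac12$.}
If $j$ is old, then $a_j-y\ge k+h-\lambda_j/2$ as before. If it is new, then $a_j-y\ge k+2s_j-\lambda_j\ge k+2-\lambda_j$. Always $a_j-y\ge k$. The left side of \eqref{eq:goal} is thus at least $\psi(\min\{\lambda_j,2\})$, where
\[
\psi(\lambda)=k+\min\{h-\lambda/2,\ 2-\lambda\}+\gamma+c\mu(p+\lambda-h)^+ .
\]
This function decreases on $[0,h-p]$ and is concave on $[h-p,2]$. So its minimum is at $h-p$ or at $2$. We have
\[
\psi(h-p)=k+0.825-\tfrac u4+\gamma>3.15,\qquad\psi(2)=k+\mu\bigl(\tfrac{293}{60}-\tfrac u2\bigr)\ge3+u .
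\]
The last inequality is equivalent to $50u^2-\frac{109}6u+\frac{131}{60}\ge0$, whose discriminant is negative. Now (b) gives \eqref{eq:goal}.

\emph{Late requests.}
A late request is new, so $\sigma_j\ge\min\{kt_j-R,\varepsilon R\}$. Let $I_j(X)$ be the amount it receives from Lemma~\ref{lemma:sweep} with $d=0$. This function is nonincreasing for $X\le X_j$. For $X>X_j\ge1$, its derivative is that in \eqref{eq:derivative}, and so is at least $2$. Both $I_j$ and $I_j-R$ are therefore minimized at $X_j$, and
\[
I_j(X_j)=-\tfrac37\bigl((U-X_j/3)^+\bigr)^2>-0.48 .
\]
Since $\varepsilon R>0.65$, it remains to check that $kt_j-R(X_j)\ge0.48$. If $X_j=1$, then $kt_j-R(X_j)\ge kt_0-3-u>0.61$. Otherwise $X_j=(2t_j-U)/k$, and $kt_j-R(X_j)=\frac{13}{21}t_j-\frac17U>0.76$.
\end{proof}

\begin{theorem}\label{theorem:line}
Algorithm~\ref{algorithm:line} is $10/3$-competitive for online TRP on a line in the original model.
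\end{theorem}

\begin{proof}
By Lemmas~\ref{lemma:short} and~\ref{lemma:long}, the weighted sum of the values never exceeds $c\cdot OPT$. Start times grow by a factor of at least $2.1$, and the value of a pending request is at least the start time. So all requests are served after finitely many rounds. The weighted sum then equals $ON$.
\end{proof}

Since neither algorithm reads the predictions, we obtain the following.

\begin{corollary}
In the prediction model, deterministic ratios of $10/3$ on a line and $(3+\sqrt5)/2$ on a half-line hold for every error $0\le\delta\le1$, without knowledge of $\delta$.
\end{corollary}

\section{Concluding Remarks}

The deterministic competitive ratio of online TRP on a line lies between $2.48$ and $10/3$, and on a half-line it is at most $(3+\sqrt5)/2$. We do not know whether a ratio of $3$ is attainable on the full line. Our lower bound does not apply to the prediction model, so it remains open how much accurate predicted locations can help. Finally, the line algorithm finds its guide by exhaustive search, and we leave open whether the same ratio can be achieved in polynomial time.

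\end{document}
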